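# Finite Semidefinite-Based Branch-and-Bound for Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Vandenbussche showed that a nonconvex quadratic can be maximized over a polytope by a finite branch-and-bound algorithm whose semidefinite relaxations are exact at the leaves. We extend their theorem to problems that also have $k$ quadratic constraints of arbitrary signature. Our semidefinite programs are written down directly from the data. Their size is polynomial for every fixed $k$, and at most singly exponential in the number of variables for any $k$. If they are solved exactly, the algorithm returns the optimal value of every instance, with no constraint qualification, genericity, boundedness, or attainment assumption. When the optimal set is nonempty and bounded, a variant also returns an optimal solution. The main tool is a semidefinite relaxation of infinitesimally perturbed optimality conditions, in which the moments are truncated power series.

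**Keywords:** Quadratically constrained quadratic programming, branch-and-bound, semidefinite programming, exact relaxations, Puiseux series.

## 1 Introduction

The subject of this paper is the problem

$$
v^* := \sup\,\{f(x) : Ax\le b,\ \ g_i(x)\le 0\ \ (i=1,\dots,k)\}, \tag{QCQP}
$$

where $x\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$, and $f,g_1,\dots,g_k$ are real polynomials of degree at most two. Sign constraints are included in $Ax\le b$. We write $P:=\{x:Ax\le b\}$ and let $\Omega$ be the feasible set, with $v^*=-\infty$ if $\Omega$ is empty. Some of our results use the following assumption, which holds whenever $P$ is bounded.

**Assumption 1.1.** *Either $\Omega$ is empty, or the set of optimal solutions is nonempty and bounded.*

For $k=0$ and $P$ bounded with an interior point, Burer and Vandenbussche (2008) branch on the complementarity conditions of the Karush-Kuhn-Tucker (KKT) system and bound each node by a semidefinite program (SDP) of polynomial size. Their main result is that the relaxations have no gap at the leaves, so that the algorithm is finite and exact. Chen and Burer (2012) and Xia, Vera and Zuluaga (2020) developed KKT branching further, and Hu, Mitchell and Pang (2012) treated unbounded polyhedra. All of these methods require linear constraints.

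With quadratic constraints, exact SDP relaxations are known for special configurations, such as a ball with non-intersecting cuts (Sturm and Zhang, 2003; Burer and Yang, 2015) or two balls (see Burer, 2023). Two ellipsoids have already prompted a long series of strengthenings; see Yang and Burer (2016) and Burer and Anstreicher (2026). Spatial subdivision with SDPs of fixed size gives bounds that converge in the limit (Ahmadi et al., 2026).

Moment relaxations of optimality conditions are exact at a sufficiently high order under various hypotheses (Demmel, Nie and Powers, 2007; Nie, 2013; Abril Bucero and Mourrain, 2013). Explicit orders appear in Hua and Qu (2021), Mai (2022), and Mai and Magron (2023). These orders grow with $n$ and do not yield SDPs of polynomial size for fixed $k$.

A fixed number of quadratic constraints can also be handled in polynomial time by algebraic methods (Barvinok, 1993; Grigoriev and Pasechnik, 2005; Bienstock, 2016). For balls and linear constraints, Bienstock and Michalka (2014) and Beck and Pan (2017) combine enumeration with the local solutions of trust-region subproblems. These algorithms do not rest on exact convex relaxations.

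We prove that the theorem of Burer and Vandenbussche extends to all of (QCQP).

**Theorem 1.2.** *Suppose that SDPs are solved exactly.*

*(a) For every instance of (QCQP), a binary branch-and-bound tree of depth at most $m+k+1$ computes $v^*$. Each leaf requires one SDP, of size at most*
$$
(m+k+1)\cdot\min\{(n+2)^{O(k+1)},\ 2^{O(n)}\}.
$$

*(b) Under Assumption 1.1, a tree of depth at most $m+k$ suffices, and $n$ further SDPs yield an optimal solution if $\Omega\neq\emptyset$. If at most $\kappa$ quadratic constraints are active at each optimal solution, for a given $\kappa$, then $\kappa$ may replace $k$ in the exponent.*

*In both cases, for fixed $(A,b)$, the coefficients of the leaf SDPs are affine functions of the coefficients of $f,g_1,\dots,g_k$.*

The last sentence means that no polynomial system is solved in setting up the SDPs. To our knowledge, the literature contains no finite algorithm of this kind with SDPs of polynomial size for every fixed $k$.

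Section 2 describes the obstacles. Section 3 perturbs the optimality conditions, using the deformation of Jeronimo, Perrucci and Tsigaridas (2013). Section 4 contains the main new step, an SDP that captures the limit of the perturbed system. Its analysis is a quantitative form of the interpolation argument for finite varieties (Parrilo, 2002; Laurent, 2007). Sections 5 and 6 prove parts (b) and (a), respectively.

### 1.1 Terminology and Notation

The *constraint functions* are $g_1,\dots,g_k$ and the components of $Ax-b$. The size of an SDP is its number of scalar variables and equations, and its value is the supremum of its objective. We write $\bullet$ for the trace inner product, and define the symmetric matrix $\tilde Q$ by $f(x)=\tilde Q\bullet(1;x)(1;x)^T$.

Let $\mathbb F$ and $\mathbb K$ be the fields of formal Puiseux series in $\varepsilon$ with real and complex coefficients. The order $\operatorname{ord}z$ of a series is its least exponent, with $\operatorname{ord}0=\infty$. An element of $\mathbb F$ is positive if its lowest coefficient is positive. The order of a vector, polynomial, or linear functional is the least order of its coefficients.

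The symbol $O(\varepsilon^s)$ stands for an object of order at least $s$. Thus $z\ge-O(\varepsilon^s)$ means that $z\ge0$ or $\operatorname{ord}z\ge s$. If $\operatorname{ord}z\ge0$, then $z(0)$ is the constant term of $z$.

The field $\mathbb F$ is real closed and $\mathbb K$ is its algebraic closure. By the Tarski-Seidenberg principle, first-order statements transfer between $\mathbb R$ and $\mathbb F$ (Basu, Pollack and Roy, 2006, Chapters 2–3). In particular:

- A system of polynomial equations and inequalities with real coefficients is solvable over $\mathbb F$ if and only if it is solvable over $\mathbb R$.
- A polynomial attains its maximum on a nonempty bounded subset of $\mathbb F^d$ defined by weak polynomial inequalities.
- At a local maximizer subject to polynomial equations, the gradients of the objective and of the equations are linearly dependent (Lagrange's rule).

## 2 Issues in Extending the Burer-Vandenbussche Approach

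When $k=0$, the KKT points of a leaf form a polyhedron, on which the objective agrees with a linear function. Quadratic constraints cause three difficulties.

First, multipliers may fail to exist, as in $\max\{x:x^2\le0\}$.

Second, the equations of a leaf are nonlinear. They can have many isolated solutions, real and complex, with different objective values.

Third, one leaf can be as hard as the whole problem. Take $f=0$ with the constraints $-1\le x_j\le1$, $a^Tx=0$, and $\|x\|^2\ge n$. The leaf in which all multipliers vanish contains every feasible point, and deciding whether it is nonempty is the $\mathcal{NP}$-complete partition problem.

We therefore break ties, so that each leaf retains finitely many candidates. A small numerical perturbation would do this, but it would change the optimal value. An infinitesimal perturbation avoids that change, provided the passage to the limit can be expressed by a real SDP of moderate size.

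## 3 Deforming the Optimality Conditions

Fix $J\subseteq\{1,\dots,m\}$ such that $L_J:=\{x:A_Jx=b_J\}$ is nonempty. Let $d=\dim L_J$, and let $\phi:\mathbb R^d\to L_J$ be an affine bijection, found by Gaussian elimination. For a polynomial $g$ of degree at most two, define a quadratic form in $u=(u_0,\dots,u_d)$ by
$$
\hat g(u):=u_0^2\,g\big(\phi(u_1/u_0,\dots,u_d/u_0)\big).
$$
Also put
$$
p_i(u):=\sum_{j=0}^d\frac{u_j^2}{i+j+1},\qquad i=0,1,2,\dots
$$
Every square submatrix of the Cauchy matrix $\big(1/(i+j+1)\big)$ is nonsingular.

A *deformation of degree* $D\ge1$ is a family of quadratic forms $q_0,q_1,\dots$ in $u$, with coefficients in $\mathbb R[\varepsilon]$, such that each $q_i+\varepsilon^Dp_i$ has degree less than $D$ in $\varepsilon$. The basic example, with $D=1$, is
$$
q_0=\hat f-\varepsilon p_0,\qquad q_i=\hat g_i-\varepsilon p_i\quad(i=1,\dots,k). \tag{1}
$$

Given a deformation and a set $I$ of $r$ positive indices, consider the equations of Fritz John type
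$$
q_i(u)=0\quad(i\in I),\qquad \sum_{i\in\{0\}\cup I}\lambda_i\frac{\partial q_i}{\partial u_j}(u)=0\quad(j=1,\dots,d). \tag{FJ}
$$
A *branch* is a solution $w=(u,\lambda)\in\mathbb P^d(\mathbb K)\times\mathbb P^r(\mathbb K)$. The next proposition follows the analysis of Jeronimo, Perrucci and Tsigaridas (2013). Its count is the generic one of Nie and Ranestad (2009).

**Proposition 3.1.** *If $r>d$, there are no branches. If $r\le d$, there are exactly $\delta:=2^r\binom dr$. Each is a nonsingular solution and has $u_0\lambda_0\neq0$.*

*Proof.* Homogenizing to degree $D$ in $\varepsilon$ makes (FJ) a family of systems parametrized by $\mathbb P^1$. Up to constant factors, the member at $\varepsilon=\infty$ is
$$
p_i(u)=0\quad(i\in I),\qquad u_j\sum_{i\in\{0\}\cup I}\frac{\lambda_i}{i+j+1}=0\quad(j=1,\dots,d).
$$
For a solution, let $S=\{j\ge1:u_j\ne0\}$. Since $\lambda\neq0$, the second group of equations gives $|S|\le r$. The first group forces $u$ to have at least $r+1$ nonzero entries. Hence $u_0\ne0$ and $|S|=r$, which is impossible if $r>d$.

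If $r\le d$, each set $S$ of size $r$ determines $\lambda$ and $(u_j^2)_{j\in\{0\}\cup S}$ up to scale, with all entries nonzero. This gives exactly $\delta$ solutions. The multihomogeneous Bézout number of $r$ equations of bidegree $(2,0)$ and $d$ equations of bidegree $(1,1)$ is also $\delta$, so all these solutions are nonsingular.

Call a solution *bad* if $r>d$, if it is singular, or if $u_0\lambda_0=0$. Since $\mathbb P^d\times\mathbb P^r$ is complete, the parameters admitting a bad solution form a Zariski closed subset of $\mathbb P^1$ defined over $\mathbb C$. This set misses $\infty$, so it consists of finitely many complex numbers and does not contain the indeterminate $\varepsilon$. Thus no branch is bad, and Bézout's theorem gives the count. □

Assume from now on that $r\le d$. We normalize each branch by dividing each of $u$ and $\lambda$ by its first coordinate of least order. All coordinates then have order at least zero, and each of $u,\lambda$ has a coordinate equal to 1. Complex conjugation permutes the branches, and those it fixes are called *real*.

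The *index* of a branch is the least $\nu$ such that its coordinates lie in $\mathbb C[[\varepsilon^{1/\nu}]]$. Multiplying $\varepsilon^{1/\nu}$ by the $\nu$-th roots of unity produces $\nu$ branches, which are distinct because $\nu$ is minimal. Hence $\nu\le\delta$.

Let $S_{s,t}$ denote the forms of degree $s$ in $u$ and $t$ in $\lambda$, over the field indicated by the context. A *multiple* of a form is its product with a monomial.

**Proposition 3.2.** *Let $s\ge2r$ and $t\ge d$. Evaluation at the branches maps $S_{s,t}$ onto $\mathbb K^\delta$. Its kernel is spanned by the multiples of the equations (FJ) that lie in $S_{s,t}$.*

*Proof.* We use the standard Koszul argument of elimination theory. By Proposition 3.1, the $d+r$ equations define a reduced finite subscheme of $\mathbb P^d\times\mathbb P^r$. Their Koszul complex therefore resolves its structure sheaf.

After twisting by $\mathcal O(s,t)$, the terms of the complex are sums of line bundles $\mathcal O(s-2i-j,\,t-j)$ with $0\le i\le r$ and $0\le j\le d$. The first degree is at least $-d$ and the second is nonnegative. Such bundles have no higher cohomology, by Hartshorne (1977, Theorem III.5.1) and the Künneth formula. Taking global sections therefore preserves exactness, and the last three terms give the statement. □

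We now fix
$$
\alpha:=2r+1,\qquad\beta:=d+1,\qquad N=N(d,r):=\dim S_{2\alpha+2,2\beta}=\binom{d+4r+4}{d}\binom{2d+r+2}{r}.
$$
The degree in $u$ depends only on $r$. The degree in $\lambda$ is large, but $\lambda$ has only $r+1$ components. Consequently,
$$
\delta\le N\le\min\{(2d+3)^{5r+4},\ 2^{8d+6}\}. \tag{2}
$$

**Corollary 3.3.** *Let $\ell_0,\ell_1\in S_{1,1}$, and let $z$ be an indeterminate. There is a square matrix with at most $N$ rows, whose columns are coefficient vectors of multiples of $z\ell_0-\ell_1$ and of the equations (FJ), with determinant*
$$
\Delta=C\prod_w\big(z\,\ell_0(w)-\ell_1(w)\big),\qquad C\in\mathbb K\setminus\{0\}.
$$

*Proof.* Choose $\delta$ monomials in $S_{\alpha,\beta}$ whose evaluations form a basis of $\mathbb K^\delta$, and multiply them by $z\ell_0-\ell_1$. Add multiples of the equations that form a basis of the kernel of evaluation on $S_{\alpha+1,\beta+1}$. Up to a nonzero factor, the determinant can be computed in the quotient $\mathbb K^\delta$, where multiplication by $z\ell_0-\ell_1$ is diagonal. □

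## 4 SDP Relaxations over Truncated Power Series

Fix $\nu\in\{1,\dots,\delta\}$ and set
$$
\tau:=\varepsilon^{1/(4\nu)},\qquad\mu:=7DN^2,\qquad M:=4\nu\mu.
$$
The symbol $\equiv$ denotes congruence modulo $\tau^M=\varepsilon^\mu$. Let $H$ be a finite set of quadratic forms in $u$ with coefficients in $\mathbb R[\tau]$, containing $u_0^2,\dots,u_d^2$. These are the forms that we wish to be nonnegative. Let $\mathbf m$ be the column vector of monomials of $S_{\alpha,\beta}$.

Our variables are real linear functionals $\Lambda_0,\dots,\Lambda_{M-1}$ on $S_{2\alpha+2,2\beta}$ and, for each $h\in H$, a real symmetric block matrix $W^h=(W^h_{st})_{0\le s,t<M}$. Put $\Lambda:=\sum_s\tau^s\Lambda_s$. We extend $\Lambda$ linearly to forms with series coefficients and apply it to matrices entrywise. The constraints are
$$
\Lambda(G)\equiv0\quad\text{for every multiple }G\in S_{2\alpha+2,2\beta}\text{ of an equation in (FJ)}, \tag{3}
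$$
$$
\Lambda(h\,\mathbf m\mathbf m^T)\equiv\sum_{s,t}\tau^{s+t}W^h_{st},\qquad W^h\succeq0\qquad(h\in H). \tag{4}
$$
Comparing coefficients of $\tau$ turns each congruence into real linear equations. Thus (3)–(4) is an ordinary semidefinite system of size $|H|(2DN)^{O(1)}$. Its coefficients are affine in those of the $q_i$ and of the forms in $H$. Let $\mathcal M_\nu$ be the convex cone of its feasible $\Lambda$, and let $\operatorname{ev}_w$ denote evaluation at $w$.

**Proposition 4.1.** *Let $w$ be a real branch of index $\nu$. Let $c\in\mathbb R[[\tau]]$ be such that $c\,h(w)$ is a square in $\mathbb R[[\tau]]$ for all $h\in H$. Then the truncation of $c\operatorname{ev}_w$ modulo $\tau^M$ lies in $\mathcal M_\nu$.*

*Proof.* Condition (3) is immediate. For (4), expand $\sqrt{c\,h(w)}\;\mathbf m(w)=\sum_s\tau^sv_s$ and take $W^h_{st}=v_sv_t^T$. □

For a converse, we must show that the truncation errors stay negligible. This requires two estimates.

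**Lemma 4.2.** *Let $B$ be a matrix of rank at most $N$ whose entries are polynomials in $\varepsilon$ of degree at most $D$. If $Bz=y$ is solvable over $\mathbb K$, it has a solution with $\operatorname{ord}z\ge\operatorname{ord}y-DN$. The solution can be taken over $\mathbb F$ if the data lie in $\mathbb F$.*

*Proof.* Apply Cramer's rule to a maximal nonsingular square submatrix, setting the other unknowns to zero. Its determinant is a nonzero polynomial of degree at most $DN$, and so has order at most $DN$. The remaining equations hold because the system is solvable. □

**Lemma 4.3.** *For each branch $w$ there is $\psi_w\in S_{\alpha,\beta}$ over $\mathbb K$ that equals 1 at $w$, vanishes at the other branches, and has $\operatorname{ord}\psi_w\ge-2DN^2$.*

*Proof.* Choose $\ell_0\in S_{1,1}$ over $\mathbb C$ that is nonzero at $w'(0)$ for every branch $w'$. Then choose $\ell_1\in S_{1,1}$ over $\mathbb C$ such that the values $z_{w'}:=\ell_1(w')/\ell_0(w')$ are distinct. Each choice only needs to avoid finitely many proper subspaces, the second because the Segre map is injective. All $z_{w'}$ have nonnegative order.

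The determinant of Corollary 3.3 lies in $\mathbb C[\varepsilon,z]$ and has degree at most $DN$ in $\varepsilon$. It equals $C'\prod_{w'}(z-z_{w'})$ with $0\neq C'\in\mathbb C[\varepsilon]$. Its discriminant
$$
(C')^{2\delta-2}\prod_{\{w',w''\}}(z_{w'}-z_{w''})^2
$$
is a nonzero polynomial in $\varepsilon$ of degree at most $(2\delta-2)DN$. Every factor has nonnegative order, so
$$
\sum_{w'\ne w}\operatorname{ord}(z_w-z_{w'})\le(\delta-1)DN. \tag{5}
$$

Given $\psi\in S_{\alpha,\beta}$, Proposition 3.2 provides $\psi^+\in S_{\alpha,\beta}$ such that $\ell_0\psi^+-\ell_1\psi$ is a linear combination of multiples of the equations. This is a linear system with at most $N$ rows and right-hand side $\ell_1\psi$. By Lemma 4.2 we may take $\operatorname{ord}\psi^+\ge\operatorname{ord}\psi-DN$. At every branch, $\psi^+(w')=z_{w'}\psi(w')$.

Start from a monomial $\psi$ with $\psi(w)=1$. For each $w'\ne w$ in turn, replace $\psi$ by
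$$
\frac{\psi^+-z_{w'}\psi}{z_w-z_{w'}}.
$$
The result has the required values. By (5), the total loss in order is at most $2(\delta-1)DN\le2DN^2$. □

**Proposition 4.4.** *For every $\Lambda\in\mathcal M_\nu$ there are $c_w\in\mathbb F$ such that*
$$
\Lambda=\sum_{w\text{ real}}c_w\operatorname{ev}_w+O(\varepsilon^{2D}),\qquad c_w\ge-O(\varepsilon^{2D}),\qquad c_wh(w)\ge-O(\varepsilon^{2D})\quad(h\in H).
$$

*Proof.* By (3) and Lemma 4.2, there is a functional $\Lambda'$ over $\mathbb F$, of order at least $\mu-DN$, that agrees with $\Lambda$ on all multiples of the equations. By Proposition 3.2,
$$
\Lambda-\Lambda'=\sum_wc_w\operatorname{ev}_w
$$
for unique $c_w\in\mathbb K$. Uniqueness gives $c_{\bar w}=\overline{c_w}$.

Let $h\in H$, and let $\psi\in S_{\alpha,\beta}$ have coefficients in $\mathbb F$ and order at least $-2DN^2$. Multiply (4) on both sides by the coefficient vector of $\psi$. Since $W^h\succeq0$, we obtain $\Lambda(h\psi^2)\ge-O(\varepsilon^{\mu-4DN^2})$. Moreover, $\Lambda'(h\psi^2)$ has order at least $\mu-DN-4DN^2\ge2D$. Therefore
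$$
\sum_wc_w\,h(w)\,\psi(w)^2\ge-O(\varepsilon^{2D}). \tag{6}
$$

If $w$ is real, take $\psi=(\psi_w+\overline{\psi_w})/2$. Then (6) reads $c_wh(w)\ge-O(\varepsilon^{2D})$. Choosing $h=u_j^2$, where $u_j=1$ at $w$, gives the bound on $c_w$.

If $w$ is not real, again choose $h=u_j^2$ with $u_j=1$ at $w$, and take $\psi=\xi\psi_w+\overline{\xi\psi_w}$ with $\xi\in\mathbb C$. Then (6) reads $2\operatorname{Re}(\xi^2c_w)\ge-O(\varepsilon^{2D})$. The choices $\xi^2=\pm1,\pm\sqrt{-1}$ show that $c_w=O(\varepsilon^{2D})$. These terms and $\Lambda'$ make up the stated error. □

## 5 The SDP-Based Branch-and-Bound Algorithm

In this section we use Assumption 1.1 and the deformation (1). We are given $\kappa\le k$ such that at most $\kappa$ quadratic constraints are active at each optimal solution. The choice $\kappa=k$ is always allowed.

### 5.1 Exactness at the leaves

A real branch with $u_0(0)\ne0$ has the limit point
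$$
x(w):=\phi\big(u_1(0)/u_0(0),\dots,u_d(0)/u_0(0)\big).
$$
Let $Z_{J,I}$ be the set of these limit points that lie in $\Omega$. It is finite, and the algorithm never computes it explicitly. The next statement adapts Proposition 7 of Jeronimo, Perrucci and Tsigaridas (2013), leaving the linear constraints unperturbed.

**Proposition 5.1.** *If $\Omega\ne\emptyset$, there are $J$ and $I$ with $|I|\le\min\{\kappa,d\}$ such that $Z_{J,I}$ contains an optimal solution whose set of active linear constraints is exactly $J$.*

*Proof.* Let $J$ be maximal among the sets of linear constraints active at optimal solutions. Then every optimal solution in $L_J$ has active set exactly $J$. Choose $\rho\in\mathbb R$ with $\|y\|<\rho$ whenever $\phi(y)$ is optimal, and let $\phi(y^*)$ be one such solution. Over $\mathbb F$, consider
$$
\max\{q_0(1,y):A\phi(y)\le b,\ \ q_i(1,y)\le0\ (1\le i\le k),\ \ \|y\|^2\le\rho^2\}.
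$$
The point $y^*$ is feasible because $p_i\ge0$, so a maximizer $\bar y$ exists. Taking constant terms in the constraints and in $q_0(1,\bar y)\ge q_0(1,y^*)$ shows that $\bar x:=\phi(\bar y(0))$ is optimal for (QCQP).

The ball constraint and the linear constraints outside $J$ are therefore slack at $\bar y(0)$, and hence at $\bar y$. Those in $J$ hold identically. With $I:=\{i\ge1:q_i(1,\bar y)=0\}$, Lagrange's rule gives a real branch $w$ with $x(w)=\bar x$. Proposition 3.1 gives $|I|\le d$. Every $i\in I$ is active at $\bar x$, so $|I|\le\kappa$. □

For a pair $(J,I)$ with $|I|\le d$, take
$$
H=\{u_0^2,\dots,u_d^2\}\cup\{\tau^2u_0^2-\hat g:\ g\text{ a constraint function}\}.
$$
Put $\omega:=u_0^{2\alpha}\|\lambda\|^{2\beta}$, and let $X(u):=u_0\,\big(1;\phi(u_1/u_0,\dots,u_d/u_0)\big)$, which is linear in $u$. The leaf relaxation is
$$
\begin{aligned}
\max\quad&\tilde Q\bullet Y\\
\text{s.t.}\quad&Y=\sum_{\nu=1}^\delta\Lambda^\nu_0(\omega XX^T),\qquad Y_{00}=1,\\
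&\Lambda^\nu\in\mathcal M_\nu\qquad(\nu=1,\dots,\delta).
\end{aligned}\tag{SDP$_{J,I}$}
$$

**Proposition 5.2.** *The set of feasible $Y$ in (SDP$_{J,I}$) is $\operatorname{conv}\{(1;x)(1;x)^T:x\in Z_{J,I}\}$.*

*Proof.* ($\supseteq$) Let $x=x(w)\in Z_{J,I}$, where $w$ has index $\nu$. The coordinates of $w$ are series in $\tau^4$. For each constraint function $g$,
$$
\tau^2u_0^2-\hat g(u)=u_0(0)^2\big(-g(x)+\tau^2\big)+O(\tau^4).
$$
Since $g(x)\le0$, the lowest term has even degree and a positive coefficient. The series is thus a square in $\mathbb R[[\tau]]$. Proposition 4.1 with $c=1$ gives $\Lambda\in\mathcal M_\nu$ for which $\Lambda_0(\omega XX^T)$ is a positive multiple of $(1;x)(1;x)^T$. The inclusion follows by scaling and convexity.

($\subseteq$) Let $\Lambda\in\mathcal M_\nu$, with weights $c_w$ as in Proposition 4.4. The form $\|u\|^{2\alpha+2}\|\lambda\|^{2\beta}$ is at least 1, and has order zero, at every real branch. Its value under $\Lambda$ has nonnegative order. Since all $c_w\ge-O(\varepsilon^2)$, it follows that $\operatorname{ord}c_w\ge0$ for every real $w$.

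We may therefore take constant terms:
$$
\Lambda_0=\sum_{w\text{ real}}c_w(0)\operatorname{ev}_{w(0)},\qquad c_w(0)\ge0,\qquad c_w(0)\,\hat g(u(0))\le0
$$
for every constraint function $g$. A branch with $u_0(0)=0$ contributes nothing to $\Lambda_0(\omega XX^T)$, because $\omega$ vanishes at $w(0)$. Every other branch with $c_w(0)>0$ has $x(w)\in\Omega$.

Hence $Y$ is a nonnegative combination of matrices $(1;x)(1;x)^T$ with $x\in Z_{J,I}$. The weights sum to $Y_{00}=1$. □

### 5.2 Branch-and-bound framework

A node consists of disjoint sets $J,\bar J\subseteq\{1,\dots,m\}$ and disjoint sets $I,\bar I\subseteq\{1,\dots,k\}$. The constraints in $J$ and $I$ are active, and those in $\bar J$ and $\bar I$ carry no multiplier. At the root, all four sets are empty and the incumbent value is $-\infty$. A node is processed as follows.

1. Discard it if $|I|>\kappa$, or if no point of $P$ is tight on $J$ and slack on $\bar J$. The latter test is a linear program.
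2. If every constraint has been assigned, the node is a leaf. Discard it if $|I|>\dim L_J$. Otherwise solve (SDP$_{J,I}$), and raise the incumbent to its value if that is larger.
3. At any other node, compute an upper bound for $f$ on $\Omega\cap L_J$, for instance by the basic SDP relaxation with a matrix of order $n+1$. Fathom the node if the bound is at most the incumbent. Otherwise create two children by assigning one more constraint in both ways.

*Proof of Theorem 1.2(b).* The depth is at most $m+k$. By Proposition 5.2, every finite leaf value is attained at a point of $\Omega$, so the incumbent never exceeds $v^*$. This settles the case $\Omega=\emptyset$.

Otherwise, follow the path to the leaf given by Proposition 5.1. No node on it is discarded, and every bound on it is at least $v^*$. Either a node on the path is fathomed, in which case the incumbent already equals $v^*$, or the leaf is reached and has value $v^*$.

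At a leaf of value $v^*$, the vectors $(Y_{10},\dots,Y_{n0})$ of the optimal $Y$ form the convex hull of finitely many optimal solutions of (QCQP). The lexicographic maximum of this set is one of those solutions, and $n$ further SDPs find it.

The size bound follows from (2), with $D=1$ and $|H|\le m+k+d+1$. The coefficients of the leaf SDPs are affine in those of $f$ and the $g_i$ by construction. □

By Step 1, the number of leaf SDPs is at most $\sum_{r\le\kappa}\binom kr$ times the number of nonempty faces of $P$. When few constraints are active, branching can be avoided altogether.

**Corollary 5.3.** *Suppose that the optimal set is nonempty and bounded, and that at most $\kappa$ constraints, linear or quadratic, are active at each optimal solution. Then $v^*$ is the value of one SDP of size $(n+m+k+2)^{O(\kappa+1)}$ whose coefficients are affine in the data.*

*Proof.* Treat all constraints as quadratic, so that $J=\emptyset$ and $\phi$ is the identity. In (SDP$_{J,I}$), let the sum defining $Y$ also range over all $I$ with $|I|\le\min\{\kappa,n\}$. Apply Proposition 5.1 and the proof of Proposition 5.2. □

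## 6 Extension to the Unbounded Case

We now drop Assumption 1.1. We add a ball of infinitely large radius, and perturb the constraints so little that nothing is gained within this ball. Put
$$
N':=N\big(n+1,\min\{k+2,n+1\}\big),\qquad D:=3N'+3.
$$
Note that $D$ does not depend on $m$.

**Lemma 6.1.** *Let $\gamma>v^*$ be real. Suppose that $x\in\mathbb F^n$ has $\operatorname{ord}x\ge-1$ and that $g(x)\le O(\varepsilon^{D-2})$ for every constraint function $g$. Then $f(x)<\gamma$.*

*Proof.* Over $\mathbb F$, minimize $\eta$ over $(x',\eta)$ subject to
$$
g(x')\le\eta\ \text{ for all constraint functions }g,\qquad\gamma-f(x')\le\eta,\qquad\varepsilon^3\|x'\|^2\le1.
$$
This problem has $n+1$ variables and $k+2$ quadratic constraints, and its linear constraints have real coefficients. Its optimal set is nonempty and bounded in $\mathbb F^{n+1}$. Its value $\eta^*$ is positive, because the system $x'\in\Omega$, $f(x')\ge\gamma$ has no solution over $\mathbb R$ and hence none over $\mathbb F$.

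The proofs of Propositions 3.1, 3.2 and 5.1 and of Corollary 3.3 use only that the ground field is real closed. Apply them over $\mathbb F$, with a new infinitesimal $\zeta$ and with real maps $\phi$. We obtain a leaf and a branch whose limit at $\zeta=0$ has $\eta$-coordinate $\eta^*$.

In Corollary 3.3, take $\ell_0=\lambda_0u_0$ and $\ell_1=\lambda_0X_\eta(u)$, where $X_\eta$ is the $\eta$-component of $X$. The determinant $\Delta\in\mathbb R[\varepsilon,\zeta,z]$ is nonzero, since $\ell_0$ vanishes at no branch. Its degree in $\varepsilon$ is at most $3N'$. Divide $\Delta$ by the largest possible power of $\zeta$ and set $\zeta=0$. This gives a nonzero polynomial with root $\eta^*$:
$$
\sum_ja_j(\varepsilon)(\eta^*)^j=0,\qquad a_j\in\mathbb R[\varepsilon],\quad\deg a_j\le3N'.
$$
Two nonzero terms of the sum have the same order, so $\operatorname{ord}\eta^*\le3N'$.

If $f(x)\ge\gamma$, then $(x,\eta)$ is feasible for some $\eta=O(\varepsilon^{D-2})$. From $0<\eta^*\le\eta$ we get $\operatorname{ord}\eta^*\ge D-2=3N'+1$, a contradiction. □

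We use the following deformation of degree $D$:
$$
q_0=\hat f-\varepsilon^Dp_0,\qquad q_i=\hat g_i-\varepsilon^Dp_i\ \ (1\le i\le k),\qquad q_{k+1}=\varepsilon^2\sum_{j=1}^du_j^2-u_0^2-\varepsilon^Dp_{k+1}.
$$
Now $I\subseteq\{1,\dots,k+1\}$ and $r=|I|\le d$. The definition of $N'$ gives $D>4r+4=2\alpha+2$. Let $H$ consist of $u_0^2,\dots,u_d^2$, the forms $-q_1,\dots,-q_{k+1}$, and $-\hat g$ for each component $g$ of $Ax-b$. The leaf relaxation is
$$
\begin{aligned}
\sup\quad&\sum_{\nu=1}^\delta\theta_\nu\\
\text{s.t.}\quad&\sum_{\nu=1}^\delta\pi_\nu=1,\qquad\Lambda^\nu\in\mathcal M_\nu,\qquad V^\nu\succeq0,\\
&\Lambda^\nu(\omega u_0^2)\equiv\pi_\nu\varepsilon^{2\alpha+2},\\
&\Lambda^\nu(\omega\hat f)-\theta_\nu\varepsilon^{2\alpha+2}\equiv\sum_{0\le s,t<M}\tau^{s+t}V^\nu_{st}.
\end{aligned}\tag{SDP$'_{J,I}$}
$$
Here $\pi_\nu,\theta_\nu$ are real scalars and $V^\nu$ is a real symmetric matrix. The constraints are imposed for each $\nu$, with its own $\tau$ and $M$.

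**Proposition 6.2.** *The value of every (SDP$'_{J,I}$) is at most $v^*$. If $\Omega\neq\emptyset$, equality holds for a pair $(J,I)$ such that $J$ is the active set of a point of $P$ and $\sup_{\Omega\cap L_J}f=v^*$.*

*Proof.* Fix a feasible solution, an index $\nu$, and a real $\gamma>v^*$. Apply Proposition 4.4 to $\Lambda^\nu$, and move the terms with $\operatorname{ord}c_w\ge D$ into the error, which becomes $O(\varepsilon^D)$. Each remaining branch has $c_w>0$ and $h(w)\ge-O(\varepsilon^D)$ for all $h\in H$.

In particular, $\varepsilon^2\sum_{j\ge1}u_j^2\le u_0^2+O(\varepsilon^D)$. Some coordinate of $u$ equals 1, so $\operatorname{ord}u_0\le1$. Dividing the other inequalities by $u_0^2$ shows that $x=\phi(u_1/u_0,\dots,u_d/u_0)$ satisfies the hypotheses of Lemma 6.1. Thus $f(x)<\gamma$ at every remaining branch, and
$$
\Lambda^\nu\big(\omega(\gamma u_0^2-\hat f)\big)\ge-O(\varepsilon^D).
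$$
Together with the last two constraints of (SDP$'_{J,I}$), this gives
$$
(\gamma\pi_\nu-\theta_\nu)\,\varepsilon^{2\alpha+2}\ge-O(\varepsilon^D).
$$
Since $D>2\alpha+2$, we have $\theta_\nu\le\gamma\pi_\nu$. Summing over $\nu$ and letting $\gamma$ decrease to $v^*$ proves the first claim, which is trivial when $v^*=+\infty$.

Now suppose $\Omega\neq\emptyset$, and choose $J$ maximal with $\sup_{\Omega\cap L_J}f=v^*$. Over $\mathbb F$, consider
$$
\max\{q_0(1,y):A\phi(y)\le b,\ \ q_i(1,y)\le0\ (1\le i\le k+1)\}.
$$
Every real $y$ with $\phi(y)\in\Omega$ is feasible. The last constraint implies $\|y\|^2\le2\varepsilon^{-2}$. Hence a maximizer $\bar y$ exists, and $\bar x:=\phi(\bar y)$ satisfies $f(\bar x)>\theta$ for every real $\theta<v^*$. Moreover, $\operatorname{ord}\bar x\ge-1$ and $g_i(\bar x)\le O(\varepsilon^{D-2})$.

Suppose that a linear constraint $j\notin J$ were tight at $\bar x$. By maximality, the instance obtained by imposing equality on $J\cup\{j\}$ has value $v'<v^*$. Lemma 6.1, applied to that instance with a real $\gamma\in(v',v^*)$, would give $f(\bar x)<\gamma$, a contradiction. So $J$ is exactly the active set of $\bar x$. By transfer, it is also the active set of a real point of $P$.

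Let $I:=\{i\ge1:q_i(1,\bar y)=0\}$. Lagrange's rule gives a real branch $w$, of some index $\nu$, with $u$ proportional to $(1,\bar y)$. Thus $|I|\le d$, $\operatorname{ord}u_0\le1$, and $h(w)\ge0$ for all $h\in H$. Put
$$
c:=\frac{\varepsilon^{2\alpha+2}}{\omega(w)\,u_0^2}.
$$
This is a positive element of $\mathbb R[[\tau^4]]$, and every nonnegative element of that ring is a square in $\mathbb R[[\tau]]$. By Proposition 4.1, the truncation $\Lambda^\nu$ of $c\operatorname{ev}_w$ lies in $\mathcal M_\nu$. It satisfies the constraint on $\Lambda^\nu(\omega u_0^2)$ with $\pi_\nu=1$.

For every real $\theta<v^*$, the series
$$
c\,\omega(w)\hat f(u)-\theta\varepsilon^{2\alpha+2}=\varepsilon^{2\alpha+2}\big(f(\bar x)-\theta\big)
$$
is also a positive element of $\mathbb R[[\tau^4]]$. Its square root supplies $V^\nu$. Setting $\theta_\nu=\theta$, and setting all variables with other indices to zero, gives a feasible solution of value $\theta$. □

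*Proof of Theorem 1.2(a).* Run the algorithm of Section 5.2 with the extra index $k+1$, without the test involving $\kappa$, and with (SDP$'_{J,I}$) at the leaves. By Proposition 6.2, the incumbent never exceeds $v^*$.

If $\Omega\neq\emptyset$, no node on the path to the leaf of Proposition 6.2 is discarded, and every bound on that path is at least $v^*$. The final incumbent is therefore $v^*$. The size bound follows by applying (2) to $N$ and $N'$, and the coefficients are again affine by construction. □

**Corollary 6.3.** *If $m=0$, then for arbitrary data, $v^*$ is the value of one SDP of size $(n+2)^{O(k+1)}$ whose coefficients are affine in the data.*

*Proof.* Let the sums of the $\theta_\nu$ and of the $\pi_\nu$ in (SDP$'_{\emptyset,I}$) also range over all $I$ with $|I|\le n$. There are at most $2^{k+1}$ such sets, and the proof of Proposition 6.2 applies unchanged. □

## 7 Final Remarks

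Branching on complementarity remains finite and exact in the presence of arbitrary quadratic constraints. Linear constraints enlarge the tree, but they enter the size of a leaf SDP only linearly. The exponent in that size is governed by the number of quadratic constraints or, under Assumption 1.1, by the number active at an optimal solution.

These results concern exactness and size, and we claim no running time in the bit model. The SDPs are very large and need not be strictly feasible. Like the KKT relaxations of Burer and Vandenbussche, they contain the objective in their constraints, so they do not describe the lifted convex hull of $\Omega$. For $k=0$ the original relaxations are far smaller, and we do not improve their worst-case tree size. It would be useful to know how much shorter the truncation in Section 4 can be made.
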